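\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lem}[theorem]{\bf Lemma}
\newtheorem{rmk}{\bf Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Med}{Med}

\begin{document}

\title{\bfseries The Sample Size Needed for Inference on a Regression Coefficient Under Arbitrary Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for one coefficient of a high-dimensional regression rest on assumptions about the others, such as sparsity, grouping or fusion. We determine, up to logarithmic factors in the sample size $n$, how many observations such intervals need when the other coefficients lie in an arbitrary closed cone, convex or not. Let $D$ be the minimax risk, over the cone and in unit white noise, of estimating a randomly drawn linear functional. The design is Gaussian with unknown well-conditioned covariance, and the noise level is unknown. Inference at rate $n^{-1/2}$, valid conditionally on the design, is possible if $D\log^3n\le n$ and impossible if $D\gg n\log^2n$. We compute $D$ for coefficients that are at once sparse, grouped and fused. For $k$ well-spaced segments the threshold is $k\approx n^{2/3}$, in place of the familiar $\sqrt n$.
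\end{abstract}

{\bf Keywords:} Debiased inference, Fused LASSO, Linear functionals, Minimax theory.

\section{Introduction:}

Administrative databases record many characteristics of each school, but the question put to them usually concerns one coefficient. Reed and Pramanik (2026), for instance, ask how mathematics proficiency in Alabama is associated with teacher certification once other characteristics are accounted for. They model the coefficients as sparse, grouped and piecewise constant, and they debias a penalized estimator to obtain confidence intervals.

Their normality theorem takes as a hypothesis that the remaining bias is $o_p(n^{-1/2})$. This leaves open what the structure actually buys: how many observations does a given structure require before any method yields an interval of length $n^{-1/2}$? We answer this question, up to logarithms, for every structure that is invariant under rescaling.

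\subsection{Background Literature:}

The debiased LASSO is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). With $s$ nonzero coefficients among $p$ it requires $n\gg(s\log p)^2$. Cai and Guo (2017) showed that this order is necessary when the design covariance is unknown and $s\le p^\gamma$ with $\gamma<1/2$. Mitra and Zhang (2016) and Cai, Zhang and Zhou (2022) extended debiasing to group and sparse group structure, and Yi and Neykov (2021) to convex constraints. Xie and Huang (2026) treat general contrasts under sparsity.

For convex parameter sets, Donoho (1994) showed that affine estimators of a linear functional are nearly optimal. Armstrong, Koles\'ar and Kwon (2026) develop this into a sharp theory for a regression coefficient, conditionally on the design, under symmetric convex constraints. In white noise, finite unions of convex sets were studied by Cai and Low (2004), and sparse vectors by Collier, Comminges and Tsybakov (2017). Two gaps remain.

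\begin{enumerate}
\item \textbf{No criterion for nonconvex structure.} For signal recovery by a convex program, one number, the statistical dimension, gives the sample size (Amelunxen et al., 2014). We know of no corresponding number for inference over a general nonconvex set.
\item \textbf{The squared sample size.} The conditions above for sparse and grouped coefficients ask for the square of the sample size needed for estimation. They do not say which structures make the square necessary.
\end{enumerate}

\subsection{Our Contribution:}

We define the \emph{inferential dimension} $D$ of a structure through a white noise problem that involves neither the design nor $n$. It answers two questions.

\begin{enumerate}
\item \emph{When is inference at rate $n^{-1/2}$ possible?} For every closed cone, $D\log^3n\le n$ is sufficient (Theorem~\ref{thm:suff}) and $D=O(n\log^2n)$ is necessary (Theorem~\ref{thm:nec}). Neither statement restricts $p$ or assumes a sparse precision matrix.
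\item \emph{What do grouping and fusion buy?} Suppose that $g$ out of many large groups are active, each with $k$ well-spaced segments. Then $D\approx(gk)^{3/2}+g^2k^{5/4}$, against $(gk)^2$ without the spacing (Theorem~\ref{thm:app}). Estimation takes about $gk$ observations in both cases.
\end{enumerate}

The main step is Proposition~\ref{prop:transfer}. It shows that a typical design, held fixed, estimates every linear functional as well as white noise does, up to a constant. The proof exchanges white noise for regression data continuously. Such interpolations are familiar for product priors (Barbier et al., 2020), and the posterior process is the stochastic localization of Eldan (2013). Here the prior is arbitrary and may depend on the design. The new ingredient that permits this is Lemma~\ref{lem:multi}.

Section 2 defines $D$ and the estimator. Section 3 proves the two general theorems, Section 4 applies them, and Section 5 discusses limitations.

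\section{Statistical Methodology}

\subsection{Model formulation:}

We observe a design $Z=(x_0,X)\in\RR^{n\times(p+1)}$ and responses
\[
Y=Z\theta+\sigma\varepsilon=\tau x_0+X\beta+\sigma\varepsilon,\qquad \theta=(\tau,\beta)\in\Theta_+:=\RR\times\Theta .
\]
Here $\Theta\subset\RR^p$ is a known nonempty closed cone, that is, $t\Theta\subset\Theta$ for all $t\ge0$. Sparsity, overlapping or unknown groups, fusion on a graph, monotonicity, low rank and their intersections all define such cones. Our guarantees are conditional on $Z$ and uniform in $(\theta,\sigma)$. The letters $\xi,\zeta,U$ denote independent standard Gaussian vectors, and estimators may be randomized.

\subsection{The Inferential Dimension:}

For a closed cone $\K$ and a matrix $M$, define
\[
R_{\K,M}(u)^2=\inf_T\sup_{b\in\K}\E\{T(Mb+\xi)-\ip ub\}^2,\qquad R_\K=R_{\K,I},\qquad D(\K)=\E R_\K(U)^2 .
\]
The inferential dimension is $D:=1+D(\Theta)$. We also write
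\[
\omega_\K(u)=\sup\{\ip u{b-b'}:b,b'\in\K,\ \|b-b'\|\le1\}.
\]

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $R_{\K,M}(u)^2$ is the supremum of the Bayes risks of finitely supported priors on $\K$. If it is finite, a minimax estimator exists. Replacing $\xi$ by $s\xi$ multiplies it by $s^2$.
\item[(b)] $R_\K$ is a seminorm, and $\omega_\K(u)/4\le R_\K(u)\le\|u\|$.
\item[(c)] If $b,\hat b\in\K$ and $\|b+e-\hat b\|\le\|e\|$, then $\|\hat b-b\|\le2\omega_\K(e)$.
\item[(d)] A centered Gaussian vector $e$ with covariance at most $s^2I$ has $\E R_\K(e)^2\le s^2D(\K)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $r<\infty$ be the supremum of the Bayes risks. For $b\in\K$ and $\eta>0$, consider the estimators whose risk is at most $r+\eta$ at both $0$ and $b$. They form a bounded convex subset of $L^2(N(0,I))$, closed by Fatou's lemma and hence weakly compact. By the minimax theorem for finite parameter sets, these sets have the finite intersection property. Any common element has maximal risk at most $r$. The last claim follows from $s\K=\K$.

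(b) Adding estimators gives the triangle inequality, and the unbiased linear estimator gives the upper bound. Let $T$ be minimax and $\|b-b'\|\le1$. The $\chi^2$ divergence between the two laws is at most $e-1$, so the two means of $T$ differ by at most $\sqrt{e-1}\,R_\K(u)$. Each bias is at most $R_\K(u)$, and $2+\sqrt{e-1}<4$.

(c) Expanding the square gives $\|\hat b-b\|^2\le2\ip e{\hat b-b}$.

(d) Add an independent Gaussian vector to bring the covariance to $s^2I$, and apply Jensen's inequality.
\end{proof}

By measurable selection, we take the minimax estimators jointly measurable in $(u,M)$.

\begin{rmk}\label{rmk:d}
The quantity $d=\E\omega_\Theta(U)^2$ is the usual Gaussian complexity for estimating $\beta$. Part (b) gives $d\le16D(\Theta)$. Plugging in the nearest point of $\Theta$ and using (c) gives $D(\Theta)\le4d^2$. The squared sample size is therefore the worst case.
\end{rmk}

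\subsection{The Debiased Estimator:}

Let $y=Mb+\sqrt v\,\xi\in\RR^n$ with $b\in\K$, and let $v_0$ be a guess for $v$. For odd $J$, form the copies $y+\sqrt{Jv_0}(\zeta_i-\bar\zeta)$, $i\le J$, where $\bar\zeta$ is the average of the $\zeta_i$. This is the standard cloning device (Nemirovski, 2000). Apply to each copy the minimax estimator of $\ip ub$ for noise variance $Jv_0$, and call the median $\Med_{\K,M}(u;y,v_0)$.

\begin{lem}\label{lem:med}
If $v=v_0$, the error of the median exceeds $2\sqrt{Jv_0}\,R_{\K,M}(u)$ with probability at most $e^{-J/8}$. If $|v/v_0-1|\le A\sqrt{\log n/n}\le1/2$, then $\PP_v(E)\le n^{A^2/2}\PP_{v_0}(E)^{1/2}$ for every event $E$.
\end{lem}

\begin{proof}
When $v=v_0$ the copies are independent $N(Mb,Jv_0I)$, so the inequalities of Chebyshev and Hoeffding give the first claim. The likelihood ratio of $\PP_v$ to $\PP_{v_0}$ has second moment $\{1-(v/v_0-1)^2\}^{-n/2}\le n^{A^2}$. Cauchy--Schwarz gives the second claim.
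\end{proof}

For a unit contrast $a$ and weights $w\in\RR^n$, we have $\ip a\theta=\E\ip wY+\ip{a-Z^\top w}\theta$. We choose $w$ as in Zhang and Zhang (2014) and Javanmard and Montanari (2014), with $R:=R_{\Theta_+}$ in place of the sup norm. We then estimate the second term by a minimax rule, instead of plugging in an estimate of $\theta$.

The minimax rule needs an accurate value of $\sigma^2$. Let $\M=Z\Theta_+$. Given $y$ and $v_0$, put $y^\pm=y\pm\sqrt{v_0}\,\zeta$, let $\hat\mu$ be a nearest point of $\M$ to $y^+$, and set
\[
\hat e=y^+-\hat\mu,\qquad S(y,v_0)=\ip{\hat e}{y^-}-\Med_{\M,I}(\hat e;y^-,2v_0).
\]
Below, $\kappa$ is the constant of Assumption A1. The number $J$ is the least odd integer above $C_0\log n$, where $C_0=C_0(\kappa)$ is sufficiently large. Each randomization uses fresh noise, and the output is zero if a step is undefined.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
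\textbf{Algorithm 1: Debiasing by a minimax rule}

\medskip
\begin{tabular}{rcp{0.72\textwidth}}
\textbf{Initialize}&$\longrightarrow$&$\eta=32\sqrt{\log n/n}$, \ $\delta_j=\kappa2^{-j}$, \ $s_0=\kappa$.\\[3pt]
\textbf{Step 1}&$\longrightarrow$&For $j=0,1,\dots$, while $\delta_j\ge2\kappa\eta$: put $v_0=\delta_j/\eta$ and $y=Y+\sqrt{v_0-s_j}\,\zeta$. Let $s_{j+1}$ be the multiple of $\delta_{j+1}$ in $[0,2\kappa]$ nearest to $s_j+S(y,v_0)/n$. Call the last value $\hat\sigma^2$.\\[3pt]
\textbf{Step 2}&$\longrightarrow$&Let $w$ minimize $\|w\|$ subject to $R(a-Z^\top w)\le\sqrt{D\log n/n}$.\\[3pt]
\textbf{Output}&$\longrightarrow$&$\hat\theta_a=\ip wY+\Med_{\Theta_+,Z}(a-Z^\top w;Y,\hat\sigma^2)$.
\end{tabular}
\end{minipage}}
\end{center}

\section{Asymptotic Properties:}

\paragraph{Assumption A1:} $\varepsilon\sim N(0,I_n)$ is independent of $Z$. The variance $\sigma^2\in[1/\kappa,\kappa]$ is unknown, and $\kappa\ge2$ is a known constant.

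\paragraph{Assumption A2:} The rows of $Z$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/\kappa,\kappa]$.

\paragraph{Assumption A3:} $D\log^3n\le n$.

\medskip
Constants $C,c>0$ depend only on $\kappa$, and $n$ exceeds such a constant. We use Gaussian isoperimetry in the following form. If $\phi$ is $1$-Lipschitz and $\PP(\phi(U)\le r)\ge1/4$, then
\begin{equation}\label{eq:iso}
\PP(\phi(U)>r+1+x)\le e^{-x^2/2},\qquad x\ge0 .
\end{equation}
Write $\bar Z=Z/\sqrt n$. On the span of $\Theta_+$ define the dual norm $R^*(\gamma)=\sup\{\ip u\gamma:R(u)\le1\}$. By Lemma~\ref{lem:basic}(b), $D(\Theta_+)\le2D$ and $R^*(b-b')\le4\|b-b'\|$ for $b,b'\in\Theta_+$.

\begin{lem}[Design inequality]\label{lem:gordon}
Under A2, with probability at least $1-4e^{-cn}$, every $\gamma$ in the span of $\Theta_+$ satisfies
\begin{equation}\label{eq:design}
\|\gamma\|^2\le8\kappa\|\bar Z\gamma\|^2+\epsilon R^*(\gamma)^2,\qquad \epsilon=32\kappa^2D/n .
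\end{equation}
\end{lem}

\begin{proof}
Let $\lambda=2\sqrt{\kappa D}$, and take minima over $\gamma$ in the span with $\|\Sigma^{1/2}\gamma\|=1$. Gordon's min--max inequality (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3) gives, for every $x$,
\[
\PP\Big(\min_\gamma\{\|Z\gamma\|+\lambda R^*(\gamma)\}<x\Big)\le2\,\PP\Big(\|\xi\|+\min_\gamma\{\ip{\Sigma^{1/2}U}\gamma+\lambda R^*(\gamma)\}\le x\Big),
\]
where $\xi\in\RR^n$. The last minimum is at least $-\operatorname{dist}(U,\mathcal B)$, with $\mathcal B=\{u:R(\Sigma^{1/2}u)\le\lambda\}$. By Lemma~\ref{lem:basic}(d) and Markov's inequality, $\PP(U\in\mathcal B)\ge1/2$. Hence, outside probability $2e^{-cn}$, the distance is below $\sqrt n/4$ by \eqref{eq:iso} and $\|\xi\|>3\sqrt n/4$. Taking $x=\sqrt n/2$ gives $\|Z\gamma\|+\lambda R^*(\gamma)\ge\sqrt{n/(4\kappa)}\,\|\gamma\|$ on the whole span. Squaring gives \eqref{eq:design}.
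\end{proof}

We shall apply \eqref{eq:design} to posterior covariances. These are averages of elements of $\Theta_+-\Theta_+$ and need not have any visible structure. The next lemma shows that their dual norm is nevertheless small on average over time.

\begin{lem}[Posterior covariances]\label{lem:multi}
Let $b$ have a finitely supported prior on $\Theta_+$, and let $f=\ip ub$ with $R(u)\le1$. Let $\F_0$ be a $\sigma$-field for which some $\F_0$-measurable $\hat b$ has $\E\|\hat b-b\|^6\le Cn^3$. Let $V_t=tb+W_t$, where $W$ is a Brownian motion independent of $(b,\F_0)$. Put
\[
\F_t=\F_0\vee\sigma(V_r:r\le t),\qquad\gamma_t=\Cov(b,f\mid\F_t),\qquad\Phi(t)=\E\Var(f\mid\F_t).
\]
Then $-\Phi'(t)=\E\|\gamma_t\|^2\le Cn^2$, and for $0<h\le1$,
\[
\int_0^h\E R^*(\gamma_t)^2\,dt\le C\{\Phi(0)\log^2n+h\}.
\]
\end{lem}

\begin{proof}
Let $m_t=\E(b\mid\F_t)$, $f_t=\E(f\mid\F_t)$ and $q_t=\E(\|b-m_t\|^2\mid\F_t)$. Comparison with $\hat b$ gives $\E q_t^3\le Cn^3$. Applying Lemma~\ref{lem:basic}(b) to two independent posterior draws gives
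\begin{equation}\label{eq:crude}
\Var(\ip vb\mid\F_t)\le16q_t\qquad\text{whenever }R(v)\le1 .
\end{equation}
In particular $\|\gamma_t\|^2\le16q_t^2$. The filtering equation states that $df_t=\ip{\gamma_t}{dV_t-m_t\,dt}$, where $V_t-\int_0^tm_r\,dr$ is a standard Brownian motion (Liptser and Shiryaev, 2001, Chapters 7 and 8). It\^o's isometry now gives the first claim.

For the second claim, set $m_\infty=b$ and $f_\infty=f$. For $t\le r<r'\le\infty$ define
\[
\gamma_t[r,r']=\E\{(m_{r'}-m_r)(f_{r'}-f_r)\mid\F_t\}.
\]
Let $h_j=2^{-j}h$ and $j_*=\lceil5\log_2n\rceil$. Since martingale increments are orthogonal,
\begin{equation}\label{eq:dyadic}
\gamma_t=\gamma_t[t,t+h_{j_*}]+\sum_{j=1}^{j_*}\gamma_t[t+h_j,t+2h_j]+\gamma_t[t+h,\infty].
\end{equation}

The vector $(V_{t+\delta}-V_t)/\delta$ equals $b$ plus white noise of variance $1/\delta$ that is independent of $(b,\F_t)$. Given $\F_t$, the posterior mean does at least as well as the minimax estimator applied to this vector. Therefore
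\[
\E\{\ip v{b-m_{t+\delta}}^2\mid\F_t\}\le R(v)^2/\delta .
\]
By continuity this holds almost surely for all $v$ at once. By Jensen's inequality it persists with $m_{r'}$ in place of $b$, for $r'>t+\delta$. Apply the conditional Cauchy--Schwarz inequality, take the supremum over $R(v)\le1$, and then take expectations:
\[
\E R^*(\gamma_t[t+\delta,r'])^2\le\{\Phi(t+\delta)-\Phi(r')\}/\delta .
\]
Moreover $\int_0^h\{\Phi(t+\delta)-\Phi(t+2\delta)\}\,dt\le\int_\delta^{2\delta}\Phi\le\delta\,\Phi(0)$. So for every term of \eqref{eq:dyadic} except the first, the integral of $\E R^*(\cdot)^2$ over $[0,h]$ is at most $\Phi(0)$.

For the first term, let $\Delta^2=\E\{(f_{t+h_{j_*}}-f_t)^2\mid\F_t\}$. Then $\Delta^2\le16q_t$, and $\E\Delta^2\le Cn^2h_{j_*}\le Cn^{-3}$. By \eqref{eq:crude},
\[
\E R^*(\gamma_t[t,t+h_{j_*}])^2\le16\,\E q_t\Delta^2\le64(\E q_t^3)^{1/2}(\E\Delta^2)^{1/2}\le C .
\]
Minkowski's inequality in $L^2(dt\otimes\PP)$, applied to \eqref{eq:dyadic}, completes the proof.
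\end{proof}

The lower bound needs a comparison in the opposite direction, for priors that do not depend on the design.

\begin{lem}[Replacing regression by white noise]\label{lem:swap}
Let $\lambda=\lceil\log n\rceil$ and $\rho=1/(100\lambda)$. Let $h$ have a finitely supported prior on $\{\|h\|\le\rho\}$, and let $f(h)$ take values in the unit ball of a Hilbert space. Consider $n-1$ conditionally independent observations, all of one of the two types
\[
\text{(i) }\ (z,y)=\big(z,\ \ip zh+\sqrt{1-\|h\|^2}\,\varepsilon\big),\qquad\text{(ii) }\ \sqrt\lambda\,h+\xi,
\]
where $z$ and $\varepsilon$ are independent standard Gaussian. Under squared loss, the Bayes risk for $f$ from type (ii) exceeds that from type (i) by at most $Cn^{-1/2}$.
\end{lem}

\begin{proof}
Change the observations one at a time, conditioning on the others. It suffices to show that, for any law $\mu$ of $h$ on the ball, one observation of type (ii) lowers the risk by at least as much as one of type (i), up to $Cn^{-3/2}$.

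Let $Q$ be the law of one observation at $h=0$, and let $L_h$ be the likelihood ratio. With $\tilde f=f-\mu f$, the reduction in risk is
\[
\E_Q\big\{\|\mu(\tilde fL)\|^2/\mu(L)\big\},\qquad\text{and}\qquad\|\mu(\tilde fL)\|\le2\mu(L).
\]
Let $H_j$ be the orthonormal Hermite polynomials and $\bar h=h/\|h\|$. Mehler's formula and the Hermite generating function give
\[
L^{\rm(i)}_h=\sum_{j\ge0}\|h\|^jH_j(\ip z{\bar h})H_j(y),\qquad
L^{\rm(ii)}_h=\sum_{j\ge0}\frac{(\sqrt\lambda\|h\|)^j}{\sqrt{j!}}H_j(\ip\xi{\bar h}).
\]
Thus $\E_QL_hL_{h'}$ equals $\sum_j\ip h{h'}^j$ and $\sum_j\lambda^j\ip h{h'}^j/j!$ respectively. Put $a_j=\|\mu(\tilde f\otimes h^{\otimes j})\|^2\le4\rho^{2j}$. Then $\E_Q\|\mu(\tilde fL)\|^2$ equals $\sum_{j\ge1}a_j$ and $\sum_{j\ge1}\lambda^ja_j/j!$ respectively.

The $L^\lambda$ norm of a Gaussian polynomial of degree $r$ is at most $\lambda^{r/2}$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). So in both cases $\|\mu(L)-1\|_{L^\lambda(Q)}\le\sum_{j\ge1}(\lambda\rho)^j\le1/50$. The event $E=\{|\mu(L)-1|>1/2\}$ therefore has $Q(E)\le25^{-\lambda}\le n^{-3}$. By Cauchy--Schwarz, $\E_Q1_E\{\mu(L)+\mu(L)^2\}\le Cn^{-3/2}$.

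It follows that type (i) lowers the risk by at most $2\sum_{j\ge1}a_j+Cn^{-3/2}$, and type (ii) by at least $\frac23\sum_{j\ge1}\lambda^ja_j/j!-Cn^{-3/2}$. Finally, $\lambda^j/j!\ge3$ for $1\le j\le\lambda$, and $\sum_{j>\lambda}a_j\le n^{-2}$.
\end{proof}

\begin{prop}[Transfer from white noise]\label{prop:transfer}
Suppose A3 holds and the fixed matrix $Z$ satisfies \eqref{eq:design}. Then
\[
R_{\Theta_+,Z}(u)\le Cn^{-1/2}R(u)\qquad\text{for all }u\in\RR^{p+1}.
\]
\end{prop}

\begin{proof}
By homogeneity assume $R(u)\le1$. Since $16\epsilon\le1/2$, inequality \eqref{eq:design} gives
\begin{equation}\label{eq:re}
\|b-b'\|^2\le16\kappa\|\bar Z(b-b')\|^2,\qquad b,b'\in\Theta_+ .
\end{equation}
Fix a finitely supported prior $\pi$ on $\Theta_+$ and let $f=\ip ub$. With independent Brownian motions $W'$ and $W$, observe $Y_s=s\bar Zb+W'_s$ up to time $s$ and $V_t=tb+W_t$ up to time $t$. Let $\Phi_\pi(s,t)$ be the Bayes risk for $f$, and let $\gamma_{s,t}$ be the posterior covariance of $b$ and $f$. The filtering equation gives
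\[
\partial_s\Phi_\pi=-\E\|\bar Z\gamma_{s,t}\|^2,\qquad\partial_t\Phi_\pi=-\E\|\gamma_{s,t}\|^2 .
\]
Both derivatives are continuous, by bounded convergence. By \eqref{eq:re}, least squares over the support of $\pi$, based on $Y_1$, has error at most $C\|W_1'\|$. Hence Lemma~\ref{lem:multi} applies from any starting point $(s,t)$ with $s\ge1$.

Let $\Psi=\sup_\pi\Phi_\pi$. Because $\Theta_+$ is a cone, $\Psi(rs,rt)=\Psi(s,t)/r$ for $r>0$. For $0<h\le1$ put
\[
s(h)=1+16\kappa(1-h),\qquad\phi_\pi(h)=\int_1^2\Phi_\pi(s(h),rh)\,dr,\qquad\psi(h)=\sup_\pi\phi_\pi(h).
\]
As $h$ decreases, white noise is withdrawn and regression data are added. We have $\psi(h)\le1/h$. Scaling and monotonicity give
\begin{equation}\label{eq:scale}
\Psi(s(h),h)=2\Psi(2s(h),2h)\le2\Psi(s(h),2h)\le2\psi(h).
\end{equation}
Using \eqref{eq:design}, then Lemma~\ref{lem:multi} started at $(s(h),h)$, and then \eqref{eq:scale},
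\begin{align*}
-\phi_\pi'(h)&=\int_1^2\E\big\{r\|\gamma_{s(h),rh}\|^2-16\kappa\|\bar Z\gamma_{s(h),rh}\|^2\big\}\,dr\\
&\le\frac{2\epsilon}h\int_h^{2h}\E R^*(\gamma_{s(h),t})^2\,dt\le C\epsilon\Big\{\frac{\psi(h)}h\log^2n+1\Big\}.
\end{align*}
Integrate from $h$ to $1$ and take the supremum over $\pi$:
\[
\psi(h)\le C+C\epsilon\log^2n\int_h^1\frac{\psi(x)}x\,dx .
\]
Gronwall's inequality gives $\psi(n^{-2})\le C\exp(C\epsilon\log^3n)$, which is at most $C$ by A3.

The remaining white noise can be discarded. At $h=n^{-2}$, the first claim of Lemma~\ref{lem:multi} gives $\Phi_\pi(s(h),0)\le\phi_\pi(h)+Cn^2h\le C$. Therefore $\Psi(1,0)=s(h)\Psi(s(h),0)\le C$. By Lemma~\ref{lem:basic}(a), $\Psi(1,0)=nR_{\Theta_+,Z}(u)^2$.
\end{proof}

\begin{prop}[Noise level]\label{prop:sigma}
Suppose A1--A3 hold. Outside a set of designs of probability $C/\log n$, for every $(\theta,\sigma)$,
\[
\PP(|\hat\sigma^2-\sigma^2|>\delta_*\mid Z)\le1/n,
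\]
where $\delta_*$ is the first $\delta_j$ below $2\kappa\eta$.
\end{prop}

\begin{proof}
Assume \eqref{eq:design}. Then $\M$ is closed by \eqref{eq:re}, and Proposition~\ref{prop:transfer} gives
\[
R_\M(e)=R_{\Theta_+,Z}(Z^\top e)\le Cn^{-1/2}R(Z^\top e).
\]
Given $U$, the vector $Z^\top U$ is $N(0,\|U\|^2\Sigma)$. By Lemma~\ref{lem:basic}(d) and Markov's inequality, $D(\M)\le D\log n=o(n)$ outside a set of designs of probability $C/\log n$. Fix a design outside this set and put $\mu=Z\theta$.

Consider one round, with $y=\mu+\sqrt v\,\xi$ and $|v/v_0-1|\le\eta$. Writing $e^\pm=y^\pm-\mu$,
\begin{equation}\label{eq:S}
S(y,v_0)-\ip{e^+}{e^-}=\ip{\mu-\hat\mu}{e^-}+\big\{\ip{\hat e}\mu-\Med_{\M,I}(\hat e;y^-,2v_0)\big\}.
\end{equation}
Lemma~\ref{lem:basic} gives $\|\hat\mu-\mu\|\le8R_\M(e^+)$ and $R_\M(\hat e)\le9R_\M(e^+)$. If $v=v_0$, then $e^+$ and $e^-$ are independent $N(0,2v_0I)$. Bound $R_\M(e^+)$ by \eqref{eq:iso}, and then condition on $e^+$ and use Lemma~\ref{lem:med}. This shows that \eqref{eq:S} is at most
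\[
Cv_0\sqrt{\{D(\M)+\log n\}\log n}=o\big(v_0\sqrt{n\log n}\big)
\]
in absolute value, outside probability $n^{-C_1}$. Here $C_1$ is as large as we please if $C_0$ is large. By the second part of Lemma~\ref{lem:med}, the same bound holds under the actual $v$ outside probability $n^{-2}$.

Next, $\ip{e^+}{e^-}=v\|\xi\|^2-v_0\|\zeta\|^2$, and each squared norm is within $3\sqrt{n\log n}$ of $n$ outside probability $2n^{-2}$. Hence, outside probability $5n^{-2}$,
\[
|S(y,v_0)/n-(v-v_0)|\le8v_0\sqrt{\log n/n}=\eta v_0/4 .
\]

We show by induction that $|s_j-\sigma^2|\le\delta_j$, which is true for $j=0$. In round $j$ we have $v-v_0=\sigma^2-s_j$ and $\eta v_0=\delta_j$. The update therefore has error at most $\delta_j/4$, and rounding adds at most $\delta_j/4$. Although $s_j$ depends on $Y$, at most three multiples of $\delta_j$ lie within $\delta_j$ of $\sigma^2$. A union bound over these fixed values and the $O(\log n)$ rounds completes the proof.
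\end{proof}

\begin{theorem}[Sufficiency]\label{thm:suff}
Suppose A1--A3 hold, and fix a unit vector $a$. Outside a set of designs of probability $C/\log n$, Algorithm 1 satisfies $n\|w\|^2\le(1+o(1))\,a^\top\Sigma^{-1}a$ and
\[
\sup_{\theta,\sigma}\PP\Big(\big|\hat\theta_a-\ip a\theta-\sigma\ip w\varepsilon\big|>\frac{C\sqrt D\log n}{n}\ \Big|\ Z\Big)\le\frac2n .
\]
In particular, let $\hat\tau$ be the output for $a=(1,0,\dots,0)$. Conditionally on these designs and uniformly in $(\theta,\sigma)$,
\[
\frac{\hat\tau-\tau}{\hat\sigma\|w\|}\Rightarrow N(0,1).
\]
The interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma\|w\|$ thus has asymptotic level $1-\alpha$ and length $O(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $w^\circ=Z\Sigma^{-1}a/n$. Then $\|w^\circ\|^2=a^\top\Sigma^{-1}a\,\chi/n^2$ with $\chi\sim\chi^2_n$. Regressing each row $z_i$ on $z_i^\top\Sigma^{-1}a$ gives $Z^\top w^\circ=(\chi/n)a+e$. Given $w^\circ$, the vector $e$ is centered Gaussian with covariance at most $\|w^\circ\|^2\Sigma$. By Lemma~\ref{lem:basic}(b) and (d),
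\[
\E R(a-Z^\top w^\circ)^2\le CD/n .
\]
So $w^\circ$ is feasible in Step 2 outside probability $C/\log n$, and the bound on $\|w\|$ follows from the concentration of $\chi$.

Put $r=a-Z^\top w$. The quantity to be bounded is the error of the median as an estimator of $\ip r\theta$. By Proposition~\ref{prop:transfer}, $R_{\Theta_+,Z}(r)\le C\sqrt{D\log n}/n$. By Proposition~\ref{prop:sigma}, outside probability $1/n$ the estimate $\hat\sigma^2$ is one of at most three fixed values, each with relative error at most $C\sqrt{\log n/n}$. Applying both parts of Lemma~\ref{lem:med} to each of these values proves the displayed bound.

By A3 the remainder is $O((n\log n)^{-1/2})$. For the first coordinate, Lemma~\ref{lem:basic}(b) gives $|1-\ip{x_0}w|\le4R(r)=o(1)$. We may also assume $\|x_0\|\le C\sqrt n$, so $\|w\|\ge c/\sqrt n$. Since $w$ depends only on $Z$, the ratio $\ip w\varepsilon/\|w\|$ is exactly $N(0,1)$, and the limit follows.
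\end{proof}

\begin{theorem}[Necessity]\label{thm:nec}
Suppose A1 holds, fix any $\Sigma$ as in A2, and let $1\le B\le n$. Suppose that an estimator $\hat\tau$, which may depend on $\Sigma$, satisfies
\[
\sup_{\theta,\sigma}\PP(|\hat\tau-\tau|>B/\sqrt n\mid Z)\le0.1
\]
on a set of designs of probability at least $0.98$. Then $D\le CB^4n\log^2n$.

In particular, if $D/(n\log^2n)\to\infty$, no interval has conditional coverage $0.95$ and length $O_p(n^{-1/2})$, uniformly in $(\theta,\sigma)$, on such a set of designs.
\end{theorem}

\begin{proof}
\emph{Step 1: a random functional.} Write $X=x_0\alpha^\top+X'A$, where $X'$ is a standard Gaussian matrix independent of $x_0$. Here $\|\alpha\|\le C$, and $A$ is the square root of a conditional covariance, so $A^2$ has eigenvalues in $[1/\kappa,\kappa]$. Put $\K=A\Theta$ and $b=A\beta$.

Rotate $\RR^n$ so that $x_0$ lies along the first axis. The rotated rows $U,z_1,\dots,z_{n-1}$ of $X'$ are independent standard Gaussian vectors, independent of $x_0$. With $u=U+\|x_0\|A^{-1}\alpha$, the rotated responses are
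\[
y_0=\|x_0\|\tau+\ip ub+\sigma\varepsilon_0,\qquad y_i=\ip{z_i}b+\sigma\varepsilon_i,\quad 1\le i<n .
\]
Call $(x_0,U)$ good if $\|x_0\|^2\le4\kappa n$ and, given this pair, the design falls in the stated set with probability at least $0.96$. By Markov's inequality, good pairs have probability at least $1/4$. Fix one.

Take $\tau=-\ip ub/\|x_0\|$, so that $y_0$ is pure noise. If $|\sigma^2-1|\le10^{-4}$, we can replace $y_0$ by a simulated $N(0,1)$ variable at a total variation cost below $0.01$. Then $T=-\|x_0\|\hat\tau$ uses only $(z_i,y_i)_{1\le i<n}$. With $\delta=2\sqrt\kappa B$,
\begin{equation}\label{eq:T}
\PP(|T-\ip ub|>\delta)\le0.15\qquad\text{for all }b\in\K,\ |\sigma^2-1|\le10^{-4},
\end{equation}
where the probability now averages over the $z_i$.

\emph{Step 2: two points.} If $\sigma=1$ and $\|b-b'\|\le n^{-1/2}$, the two laws are within total variation $1/2$ by Pinsker's inequality. So \eqref{eq:T} forces $|\ip u{b-b'}|\le2\delta$, which means that $\omega_\K(u)\le CB\sqrt n$. This holds for all good pairs, and $\|u-U\|\le C\sqrt n$. Hence \eqref{eq:iso} gives
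\begin{equation}\label{eq:om}
\PP(\omega_\K(\xi)>CB\sqrt n+x)\le e^{-x^2/2}.
\end{equation}

\emph{Step 3: a local white noise estimator.} Let $F\subset\K$ be finite and $b_0\in F$. Let $F_0$ consist of the points of $F$ within distance $\rho$ of $b_0$, with $\rho$ and $\lambda$ as in Lemma~\ref{lem:swap}. Take any prior on $F_0$, and put $h=b-b_0$ and $\sigma^2=1-\|h\|^2$. Let $\Delta=100\delta$ and $\varphi(x)=\Delta^{-1/2}1_{[x,x+\Delta]}\in L^2(\RR)$, so that
\[
\|\varphi(x)-\varphi(x')\|^2=2\min\{|x-x'|/\Delta,1\}.
\]
By \eqref{eq:T}, $\varphi(T)$ estimates $f=\varphi(\ip ub)$ with risk at most $0.32$. By Lemma~\ref{lem:swap}, the Bayes risk for $f$ in white noise of precision (inverse variance) $n\lambda$ is at most $0.35$. A posterior draw $b'$ has twice the Bayes risk, so $\PP(|\ip u{b'-b}|\ge\Delta)\le0.35$.

This holds for every prior. The finite minimax theorem therefore gives an $F_0$-valued rule that fails with probability at most $0.4$ at every $b\in F_0$. The median of $\ip u{b'}$ over $C\log n$ independent repetitions fails with probability at most $n^{-10}$. It uses total precision $Cn\log^2n$.

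\emph{Step 4: localization.} Take a further observation of precision $CB^2n/\rho^2$, and let $b_0$ be its nearest point in $F$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:om}, $b\in F_0$ outside probability $e^{-n/2}$. Now apply Step 3. The error is always at most $\omega_\K(u)(\rho+\|b_0-b\|)$, whose $L^4$ norm is at most $Cn^{3/2}$. By Cauchy--Schwarz the failure events contribute at most $C$ to the mean squared error.

We have obtained mean squared error $CB^2$ on $F$ from total precision $CB^2n\log^2n$. Since $F$ is arbitrary, Lemma~\ref{lem:basic}(a) gives $R_\K(u)^2\le CB^4n\log^2n$. The same bound follows for $R_\K(U)^2$ at all good pairs, and then for $D(\K)$ by \eqref{eq:iso}.

Finally, from $\beta+\xi$ one can simulate $A\beta+\sqrt\kappa\,\zeta$. Thus $R_\Theta(v)\le\sqrt\kappa R_\K(A^{-1}v)$, and Lemma~\ref{lem:basic}(d) gives $D(\Theta)\le\kappa^2D(\K)$. The last assertion follows by taking $\hat\tau$ to be the midpoint of the interval.
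\end{proof}

\section{Sparse, Grouped and Fused Coefficients:}

Let the $p=Gm$ coordinates form $G$ consecutive groups of size $m$. Let $\Theta$ consist of the vectors that vanish outside at most $g$ groups and, within each group, are constant on the members of some partition into at most $k$ intervals of length at least $L$. Assume $1\le g\le G$, $k\ge3$ and $4kL\le m$. Define
\[
P=m/L,\qquad G_*=\min(G,g^2),\qquad k_*=\min(k,k^{1/2}P^{1/4}),
\]
\[
\Lambda(x,q)=\min\big\{x,\ q\sqrt{x/L},\ q^2\big\},\qquad D_*=\Lambda(gm,gk)+\Lambda(G_*m,gk_*).
\]
The first term of $D_*$ is the cost of not knowing the change points in groups that can be detected. The second is the cost of groups too weak to detect. In this section constants are absolute, and $\lessapprox$ denotes an inequality up to a factor $C\log^C(2p)$.

\begin{prop}\label{prop:up}
$D\lessapprox D_*$.
\end{prop}

\begin{proof}
Bisect each group repeatedly, as evenly as possible. Each resulting interval $I$ with $|I|\ge2$ carries a unit Haar vector $\psi_I$, which is constant on its two halves and sums to zero. Together with the normalized constant on each group, which we treat as having $|I|=\infty$, these form an orthonormal basis. Write $b_I=\ip b{\psi_I}$.

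A jump of size $h$ inside $I$ contributes at most $|h|\sqrt{|I|}$ to $|b_I|$. The intervals containing a given jump shrink geometrically. Consequently each group has $\lessapprox k$ nonzero coefficients, and
\begin{equation}\label{eq:haar}
\text{a jump of size $h$ contributes at most $C|h|\sqrt\ell$ to }\textstyle\sum_{|I|\le\ell}|b_I| .
\end{equation}
Each group has $\lessapprox m/\ell$ basis vectors with $|I|>\ell$.

Since $\E\max_IU_I^2\lessapprox1$, it suffices to bound $R_\Theta(u)^2$ when $\max_I|u_I|\le1$. Clone the observation into independent copies $V'$, used for selection, and $V$, used for estimation. We work outside an event of probability $(2p)^{-20}$, so that each of the polynomially many noise terms below is at most $\lambda\lessapprox1$ times its natural scale. A bound $E$ on the error outside this event gives a bound on the risk: replace the estimate by $\ip uV$ whenever the two differ by more than $E+(2p)^2$.

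We also use the following observation. Squared errors of order $x$, of order $q^2$, and of order $x/\ell+q^2\ell/L$ for each $\ell\in[1,L]$ together yield $\Lambda(x,q)$. Indeed, if the middle term of $\Lambda$ is the least, then $\ell=\sqrt{xL}/q$ lies in $[1,L]$.

Call a coefficient coarse if $|I|>L/2$. Declare a group detected if a coarse coefficient of $V'$ exceeds $\lambda$ in absolute value, or if the sum of their squares exceeds its null mean by $\lambda\sqrt P$. Only active groups are detected. We estimate the contributions of the two kinds of group separately.

\emph{Undetected groups.} In such a group the coarse coefficients of $b$ have maximum $\lessapprox1$ and sum of squares $\lessapprox\sqrt P$. Only $\lessapprox k$ are nonzero, so their $\ell_1$ norm is $\lessapprox k_*$.

Projection on the coarse vectors averages $b$ over cells of length at most $\max(1,L/2)$. Every segment contains a whole cell, so the projection has total variation at least that of $b$. Each coarse vector has total variation at most $C/\sqrt L$. Hence the absolute jumps of $b$ in the group sum to $\lessapprox k_*/\sqrt L$. By \eqref{eq:haar},
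\[
\sum_I|b_I|\lessapprox k_*,\qquad\sum_{|I|\le\ell}|b_I|\lessapprox k_*\sqrt{\ell/L}.
\]
Estimating these groups by zero gives squared error $\lessapprox(gk_*)^2$.

Alternatively, form $\sum_{|I|>\ell}u_IV_I$ in each undetected group. Adding all these sums gives squared noise $\lessapprox Gm/\ell$. Adding only those exceeding $\lambda\sqrt{m/\ell}$ in absolute value drops every inactive group and costs $\lessapprox g^2m/\ell$. The squared error is thus $\lessapprox G_*m/\ell+(gk_*)^2\ell/L$, and the second term is absent when $\ell=1$. We obtain $\Lambda(G_*m,gk_*)$.

\emph{Detected groups.} Using all their coefficients gives squared error $\lessapprox gm$. Thresholding each coefficient at $\lambda$ gives $\lessapprox(gk)^2$.

For the intermediate bound fix $\ell\in[1,L]$. For a position $x$ and an integer $r\le L$, subtract the sum of the $r$ entries of $V'$ to the left of $x$ from the sum of the $r$ entries to its right, provided both windows lie in the group. Flag $(x,r)$ if the result exceeds $\lambda\sqrt{2r}$ in absolute value. Keep $I$ if $|I|>\ell$, or if $I$ contains an $x$ with $(x,r)$ flagged and $|I|>r\ell/L$. The estimate is the sum of $u_IV_I$ over the kept $I$.

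A flagged position is within $r$ of a jump. So each jump accounts for at most $CL/\ell$ kept short intervals at each depth, and the number kept is $\lessapprox gm/\ell$.

Consider a jump of size $h$. If $|h|\sqrt{L/2}\le2\lambda$, it contributes $\lessapprox\sqrt{\ell/L}$ to the bias by \eqref{eq:haar}. Otherwise its position is flagged at the least $r$ with $|h|\sqrt{r/2}>2\lambda$. The discarded intervals containing it then have $2\le|I|\le r\ell/L$. There are none if $r=1$, and $|h|\sqrt r\le4\lambda$ if $r\ge2$. Its contribution is again $\lessapprox\sqrt{\ell/L}$. The squared error is therefore $\lessapprox gm/\ell+(gk)^2\ell/L$, and we obtain $\Lambda(gm,gk)$.
\end{proof}

\begin{prop}\label{prop:low}
$D\ge cD_*$.
\end{prop}

\begin{proof}
The cone contains a subspace of dimension $gk$, on which the unbiased linear estimator is minimax. So $D\ge gk$.

Consider two joint laws of $(U,b)$ under which $U$ is standard Gaussian and $b\in\Theta$. Let $f=\ip Ub$ and $V=b+\xi$, and suppose that
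\[
\E_\pm f=\pm\Gamma,\qquad\E_\pm f^2\le C(\Gamma^2+gk).
\]
Let $H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$ for the two laws of $(U,V)$. The minimax estimator $T$ for the functional $U$ has $\E_\pm(T-f)^2\le D$. Hence
\[
2\Gamma-2\sqrt D\le\E_+T-\E_-T\le H(2\E_+T^2+2\E_-T^2)^{1/2}\le CH(\Gamma+\sqrt D).
\]
If $H$ is below a small constant, this gives $D\ge c\Gamma^2$.

\emph{One zone.} Cut each group into $\nu=\lfloor(k-1)/2\rfloor$ zones of length $z=\lfloor m/\nu\rfloor\ge8L$, setting leftover coordinates to zero. Fix an integer $\ell\in[1,L]$, an odd multiple $L'\in[L,3L]$ of $\ell$, and $N=\lceil z/(8\ell)\rceil$. For $0\le j<N$, define within a zone
\[
B_j^{+}=(L+2j\ell,\ L+2j\ell+L'],\qquad B_j^{-}=B_j^{+}+\ell,\qquad\phi_j=(1_{B_j^{+}}-1_{B_j^{-}})/\sqrt{2\ell}.
\]
The blocks leave at least $L$ coordinates free at each end of the zone. The $\phi_j$ have disjoint supports because $L'/\ell$ is odd, so they are orthonormal.

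Fix an amplitude $A\le1$ and a tilt $t\in[-1,1]$. Draw $j$ and a sign $s$ uniformly, and draw a sign $e$ with conditional mean $t\operatorname{sign}\ip U{\phi_j}$. Fill the zone with
\[
b=\frac{sA}{\sqrt{L'}}1_{B_j^{se}}=s\bar b_j+ea\phi_j,\qquad\bar b_j=\frac{A(1_{B_j^+}+1_{B_j^-})}{2\sqrt{L'}},\qquad a=A\sqrt{\frac\ell{2L'}} .
\]
Here $\bar b_j\perp\phi_j$ and $\|b\|=A$. The zone contributes to $f$ a term with mean $ta\sqrt{2/\pi}$ and second moment at most $2$.

Relative to the standard Gaussian law, the density of $(U,V)$ in the zone is $p_t=p_0+t\dot p$, where
\[
p_0=\E\exp(\ip bV-A^2/2),\qquad\dot p=\E\big\{e\operatorname{sign}\ip U{\phi_j}\exp(\ip bV-A^2/2)\big\}.
\]
These expectations are over uniform $(j,s,e)$. Since $\E b=0$, Jensen's inequality gives $p_0\ge\exp(-1/2)$. The signs of $\ip U{\phi_j}$ are independent and centered. So in $L^2$ of the Gaussian law we have $\dot p\perp p_0$ and
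\[
\|\dot p\|^2=N^{-1}\cosh(\|\bar b_j\|^2)\sinh(a^2)\le Ca^2/N .
\]
Two independent blocks overlap with probability at most $CL/z\le Ck/P$. Therefore
\[
\|p_0\|^2=\E\cosh\ip b{b'}\le1+CA^4k/P .
\]

\emph{Two constructions.} In the first, take $A=1$ and $J=1$, and fill all zones of $g$ fixed groups independently. In the second, take $A=k_*/k$ and $J=\lfloor G_*/g\rfloor$, and form $g$ batches of $J$ groups. Independently in each batch, with probability $1/2$ do nothing, and otherwise fill all zones of one uniformly chosen group. Both constructions lie in $\Theta$. In both, compare the tilts $\pm t$, where
\[
t^2=\min\{1,\ c_1NJ/(g\nu a^2)\}
\]
and $c_1$ is a small constant. We use $H^2\le\int(p_+-p_-)^2/(p_++p_-)$ and the subadditivity of $H^2$ over products.

The first construction has $H^2\le Cg\nu t^2a^2/N\le Cc_1$.

In the second, put $\alpha_0=\|p_0\|^2$ and $\alpha_1=t^2\|\dot p\|^2$. Then $\alpha_0\le1+C/k$ because $A^4\le P/k^2$, and $\nu\alpha_1\le Cc_1J/g\le C$. Therefore
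\[
\|p_t^{\otimes\nu}-p_{-t}^{\otimes\nu}\|^2=2\{(\alpha_0+\alpha_1)^\nu-(\alpha_0-\alpha_1)^\nu\}\le C\nu\alpha_1 .
\]
The two densities of a batch are at least $1/2$. Their difference is $1/(2J)$ times a sum of $J$ independent centered copies of $p_t^{\otimes\nu}-p_{-t}^{\otimes\nu}$. Hence $H^2\le Cg\nu\alpha_1/J\le Cc_1$.

In both constructions $\Gamma\asymp g\nu at$. Given which zones are filled, their contributions to $f$ are independent, so $\E_\pm f^2\le C(\Gamma^2+gk)$. We conclude that
\[
D\ge c\min\{(gkA)^2\ell/L,\ gJm/\ell\}.
\]
The maximum over integers $\ell\in[1,L]$ is of order $\Lambda(gJm,gkA)$. The two constructions thus give the two terms of $D_*$.
\end{proof}

\begin{theorem}\label{thm:app}
Suppose A1 and A2 hold, $p$ is at most a fixed power of $n$, and $\delta>0$ is fixed. If $D_*\le n^{1-\delta}$, the conclusions of Theorem~\ref{thm:suff} hold. If $D_*\ge n^{1+\delta}$, intervals of length $O_p(n^{-1/2})$ are impossible for every $\Sigma$, in the sense of Theorem~\ref{thm:nec}. In particular:
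\begin{center}
\begin{tabular}{lll}
\hline
Structure&Parameters&Order of $D_*$\\
\hline
Fused, well spaced&$G=1$, $L=\lfloor p/(4k)\rfloor$&$\min(p,k^{3/2})$\\
Grouped and fused, well spaced&$G\ge g^2$, $L=\lfloor m/(4k)\rfloor$, $m^2\ge gk^3$&$(gk)^{3/2}+g^2k^{5/4}$\\
Grouped and fused, any spacing&$G\ge g^2$, $L=1$, $m\ge k^2$&$(gk)^2$\\
\hline
\end{tabular}
\end{center}
In the first row with $p\ge n^{1+\delta}$, inference at rate $n^{-1/2}$ is possible for $k\le n^{2/3-\delta}$ and impossible for $k\ge n^{2/3+\delta}$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:up} and~\ref{prop:low} with Theorems~\ref{thm:suff} and~\ref{thm:nec}. In the first two rows $P\asymp k$ and $k_*\asymp k^{3/4}$. In the third, $k_*=k$. Substituting in $D_*$ gives the table.
\end{proof}

\begin{rmk}
Each of these cones is a union of at most $(2p)^{Cgk}$ subspaces of dimension at most $gk$, and contains one of dimension $gk$. Its estimation complexity $d$ in Remark~\ref{rmk:d} is therefore $gk$ up to logarithms. So $d$ does not determine the sample size for inference. The latter is of order $d$ for a subspace, $d^{3/2}$ in the first row when $p$ is large, and $d^2$ in the third.
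\end{rmk}

\section{Conclusions:}

One number decides, up to logarithms, whether a structural assumption supports confidence intervals of the parametric length. It is the white noise risk of a random linear functional. For a new structure, such as the overlapping groups or graph-based fusion that Reed and Pramanik (2026) propose for future work, only this design-free quantity has to be computed. For coefficients that are sparse, grouped and fused, the computation shows that well-spaced segments lower the required sample size by a polynomial factor that estimation rates do not reveal.

The results have limitations. The sufficient and necessary conditions differ by a factor $\log^5n$. The errors and the design are Gaussian, the observations are unweighted, and the cone must be specified in advance. Algorithm 1 calls minimax rules and is not claimed to run in polynomial time. Finally, Theorem~\ref{thm:nec} concerns coverage conditional on the design. Coverage averaged over the design is a weaker requirement, and can need fewer observations when $\Sigma$ is known (Javanmard and Montanari, 2018). We have not determined whether $D$ also governs averaged coverage for every cone when $\Sigma$ is unknown.

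\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Amelunxen, D., Lotz, M., McCoy, M.~B. and Tropp, J.~A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 224--294.
\item Armstrong, T.~B., Koles\'ar, M. and Kwon, S. (2026). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inform. Theory} 66, 4270--4303.
\item Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\item Cai, T.~T. and Low, M.~G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.
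\item Cai, T.~T., Zhang, A. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68, 5975--6002.
\item Collier, O., Comminges, L. and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\item Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Lecture Notes in Math.} 1317, 84--106.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
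\item Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.
\item Liptser, R.~S. and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\item Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. \emph{Electron. J. Stat.} 10, 1829--1873.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738, 85--277.
\item Reed, B. and Pramanik, P. (2026). Modeling educational performance using school demographics and teacher characteristics. arXiv preprint, June 2026.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. Mach. Learn. Res.} 40, 1683--1709.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
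\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Yi, Y. and Neykov, M. (2021). A new perspective on debiasing linear regressions. arXiv:2104.03464.
\item Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\end{list}

\end{document}
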